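# Convex Functions for which the Dual of the Least Slope Theorem Fails at Every Nontrivial Point

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that $g$ is a proper, convex, lower semicontinuous function on a real Banach space $E$. The *least slope theorem* (Gale [8], see also Simons [16]) says that the greatest rate of descent of $g$ from a point $q$, if finite, is the least norm of an element of $\partial g(q)$. In [17], Simons studied the statements obtained from such results by exchanging $E$ with $E^*$ and $g$ with $g^*$. For $q^*\in E^*$, let $L^*(q^*)$ be the greatest rate of descent of $g^*$ from $q^*$, and let
$$S(q^*):=\inf\{\|x\| : x\in E,\ q^*\in\partial g(x)\}.$$
The dual of the least slope theorem has a weak form,
$$L^*(q^*)=S(q^*), \tag{1.1}$$
and an exact form,
$$\text{there exists } x\in E \text{ such that } q^*\in\partial g(x) \text{ and } \|x\|=L^*(q^*). \tag{1.2}$$
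Since (1.1) is automatic when $L^*(q^*)$ is $0$ or $\infty$, we call $q^*$ *nontrivial* if $0<L^*(q^*)<\infty$.

If $E$ is reflexive, both forms hold at every nontrivial point. If it is not, [17], Remark 4.9 gives a function for which (1.1) fails at a point outside the range of $\partial g$. That example leaves room for a substantial positive result. For the function in question, (1.2) holds throughout the range of $\partial g$, which is dense in $E^*$ by the Bishop–Phelps theorem. Moreover, for every $g$, the function $L^*$ is the lower semicontinuous envelope of $S$ (Lemma 2.4). So one might expect (1.1) always to hold at a dense set of nontrivial points, or at least at one of them.

Our first main result, Theorem 3.1, rules this out. On *every* nonreflexive Banach space, with its given norm, there is a Lipschitz convex function for which (1.1) fails at *every* nontrivial point, although the nontrivial points in the range of $\partial g$ are dense in $\operatorname{dom}g^*$. In Corollary 3.2 we deduce that each of the corresponding linear perturbations of $g$ gives a negative answer to the question of [17], Remark 4.8. Corollary 3.3 shows that Tikhonov regularization fails for all of them.

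The situation is different if $\operatorname{dom}g$ is required to be bounded. Our second main result, Theorem 4.3, shows that (1.2) can then fail on the whole of $E^*$, after an arbitrarily small change of norm, if and only if $E$ fails the Radon–Nikodým property.

The construction also gives a result about the Bishop–Phelps theorem itself. A space without the Radon–Nikodým property has an equivalent norm for which *every line in a prescribed direction contains only countably many norm-attaining functionals*. The closest earlier results that we know of are the first category theorem of Bourgain and Stegall and a differentiability theorem of Bachir and Daniilidis. We compare them with Theorem 4.3 in Remark 4.4.

In the results described so far, distances are measured from the origin of $E$. In [17], Corollary 4.4 and Theorem 4.5, they are measured from an arbitrary $q\in E$. Theorem 5.1 gives a single function with bounded domain on $c_0$, with its usual norm, for which the weak form fails at every pair $(q,q^*)$ off the graph of the subdifferential. Two questions that we have not settled are stated in Remark 5.4.

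## 2. Preliminaries

**Notation 2.1.** Throughout, $E$ is a nonzero real Banach space with closed unit ball $B_E$. We regard $E$ as a subspace of $E^{**}$, and write either $\langle u,x^*\rangle$ or $x^*(u)$ for the pairing of $u\in E^{**}$ with $x^*\in E^*$. The set of proper, convex, lower semicontinuous functions $E\to\mathbb R\cup\{\infty\}$ is denoted by $\Gamma(E)$, and the indicator function of a set $C$ by $I_C$. For $g\in\Gamma(E)$, put
$$\Delta(x,q^*):=g(x)+g^*(q^*)-\langle x,q^*\rangle\ge0,\qquad F(q^*):=\{x\in E:\Delta(x,q^*)=0\}.$$
Thus $F(q^*)=\{x\in E:q^*\in\partial g(x)\}=E\cap\partial g^*(q^*)$, where $\partial g^*(q^*)$ is computed in $E^{**}$. We have $S(q^*)=\operatorname{dist}(0,F(q^*))$, with the convention $\inf\emptyset=\infty$.

We define $L^*(q^*)$ to be the least $r\in[0,\infty)$ such that
$$g^*(q^*)\le g^*(y^*)+r\|y^*-q^*\|\quad\text{for all }y^*\in E^*, \tag{2.1}$$
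and to be $\infty$ if there is no such $r$. When $g^*(q^*)>\inf g^*$, this is the number $L^*$ of [17], Corollary 4.3(b). Since $\inf g^*=-g(0)$, we have $L^*(q^*)=0$ exactly when $q^*\in\partial g(0)$, and then $S(q^*)=0$. We add the subscript $g$ when more than one function is involved.

We shall use three standard results.

- The *sum formula* ([14], Theorem 20). If $g\in\Gamma(E)$ and $k:E\to\mathbb R$ is convex and continuous, then $(g+k)^*(q^*)=\min_{y^*}[g^*(y^*)+k^*(q^*-y^*)]$. Consequently, $\partial(g+k)=\partial g+\partial k$.
- The *Brøndsted–Rockafellar theorem* [4]. If $\eta>0$ and $\Delta(x,q^*)\le\eta^2$, then there exist $z\in E$ and $z^*\in\partial g(z)$ with $\|z-x\|\le\eta$ and $\|z^*-q^*\|\le\eta$. In particular, the range of $\partial g$ is dense in $\operatorname{dom}g^*$.
- *James's theorem* [10]. If $E$ is not reflexive, then some element of $E^*$ does not attain its norm on $B_E$.

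**Lemma 2.2.** *Let $g\in\Gamma(E)$, $q^*\in E^*$ and $0\le r<\infty$. The following are equivalent.*

(a) *$L^*(q^*)\le r$.*

(b) *There exists $u\in\partial g^*(q^*)$ with $\|u\|\le r$.*

(c) *There exist $x_n\in E$ with $\Delta(x_n,q^*)\to0$ and $\limsup\|x_n\|\le r$.*

*In particular, $L^*\le S$. If $\operatorname{dom}g$ is bounded, then $L^*$ is finite everywhere.*

**Proof.** The equivalence of (a) and (b) is the least slope theorem for $g^*$. Indeed, (2.1) says that $q^*$ minimizes $g^*+r\|\cdot-q^*\|$, and the sum formula applies.

If (c) holds, we obtain (2.1) by letting $n\to\infty$ in
$$g^*(q^*)\le\Delta(x_n,q^*)+g^*(y^*)+\|x_n\|\,\|y^*-q^*\|.$$

Suppose that (a) holds. We argue as in [17], Lemma 3.1. The function $k(x):=\max\{\|x\|-r,0\}$ vanishes on $rB_E$, so $k^*\ge r\|\cdot\|$. By the sum formula and (2.1), $(g+k)^*(q^*)\ge g^*(q^*)$. Hence
$$\inf_{x\in E}\,[\Delta(x,q^*)+k(x)]\le0.$$
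Both summands are nonnegative, which gives (c).

The inequality $L^*\le S$ follows from (b). If $\operatorname{dom}g$ is bounded, then $g^*$ is finite and Lipschitz, so $L^*$ is finite. □

**Lemma 2.3.** *Let $X$ be a closed subspace of $E$.*

(a) *Let $Q:E\to E/X$ be the quotient map, $h\in\Gamma(E/X)$ and $g:=h\circ Q$. Then $\operatorname{dom}g^*=Q^*(\operatorname{dom}h^*)$, $L_g^*\circ Q^*=L_h^*$ and $S_g\circ Q^*=S_h$.*

(b) *Let $h\in\Gamma(X)$, and let $g$ equal $h$ on $X$ and $\infty$ elsewhere. Then $L_g^*(q^*)=L_h^*(q^*|_X)$ and $S_g(q^*)=S_h(q^*|_X)$ for all $q^*\in E^*$.*

**Proof.** In (a), $Q^*$ is an isometry, $g^*\circ Q^*=h^*$, and $g^*=\infty$ off the range of $Q^*$. Also, $F_g(Q^*w^*)=Q^{-1}(F_h(w^*))$. The assertions follow. In (b), $\Delta_g(x,q^*)$ equals $\Delta_h(x,q^*|_X)$ on $X$ and is infinite elsewhere, so we can apply Lemma 2.2(c). □

The next lemma limits what a counterexample can achieve. It is a version of the approximation results of Rockafellar ([13], Proposition 1) and Gossez ([9], Theorem 3.1).

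**Lemma 2.4.** *Let $g\in\Gamma(E)$. Then $L^*$ is norm lower semicontinuous. If $L^*(q^*)<\infty$, there exist $z_n^*\to q^*$ such that both $L^*(z_n^*)$ and $S(z_n^*)$ converge to $L^*(q^*)$.*

**Proof.** For fixed $r$, the set of $q^*$ satisfying (2.1) is closed, which gives the first assertion. By Lemma 2.2(c) and the Brøndsted–Rockafellar theorem, there exist $z_n\in E$ and $z_n^*\in\partial g(z_n)$ with $z_n^*\to q^*$ and $\limsup\|z_n\|\le L^*(q^*)$. Now
$$L^*(z_n^*)\le S(z_n^*)\le\|z_n\|,$$
and lower semicontinuity gives the result. □

## 3. Failure at every nontrivial point in nonreflexive spaces

By Lemma 2.4, the gap $S-L^*$ cannot be bounded away from $0$ near any nontrivial point. The most that we can ask is that it never vanish there, and our first main result achieves this.

**Theorem 3.1.** *Let $E$ be a nonreflexive Banach space.*

(a) *There exists an even, Lipschitz, convex function $g:E\to\mathbb R$ such that*
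$$0<L^*(q^*)<\infty\quad\Longrightarrow\quad L^*(q^*)<S(q^*).$$
*The nontrivial points at which $S$ is finite are dense in $\operatorname{dom}g^*$. Whenever $0<\alpha<\beta<\infty$, there exists $q^*$ with $L^*(q^*)=\alpha$ and $S(q^*)=\beta$.*

(b) *There exists $g\in\Gamma(E)$ such that $L^*(q^*)=1<S(q^*)$ for all $q^*\in\operatorname{dom}g^*$.*

**Proof.** The space $E^*$ contains a closed separable nonreflexive subspace $Y$. Let $X\subset E$ be the annihilator of $Y$. The dual of $E/X$ contains $Y$, so $E/X$ is not reflexive. A dense sequence in $Y$ separates the points of $E/X$. By Lemma 2.3(a), we may therefore suppose that a sequence $(f_n)_{n\ge1}$ in $E^*$ separates the points of $E$.

By James's theorem, there exists $\varphi\in E^*$ with $\|\varphi\|=1$ and
$$|\varphi(x)|<\|x\|\quad\text{for all }x\in E\setminus\{0\}. \tag{3.1}$$
Choose $e\in E^{**}$ with $\|e\|=\varphi(e)=1$. By (3.1), $e\notin E$.

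We next find a sequence of functionals that vanish at $e$ and still separate the points of $E$. For $n\ge1$, put $k_n:=f_n-f_n(e)\varphi$. The functional $\varphi$ is injective on the common kernel in $E$ of the $k_n$, so this kernel has dimension at most one. If it is $\{0\}$, put $k_0:=0$. If it is spanned by $x_0\ne0$, then $x_0$ and $e$ are linearly independent, and we choose $k_0\in E^*$ with $k_0(e)=0\ne k_0(x_0)$.

After multiplying the $k_n$ by positive constants, we may suppose that $\sum_{n\ge0}\|k_n\|^2\le1$. Then $Tx:=(k_n(x))_{n\ge0}$ defines a bounded injective operator $T:E\to\ell_2$. Put
$$p(x):=\|Tx\|_2,\qquad A:=T^*(B_{\ell_2}).$$
The set $A$ is convex and weak\* compact, and $p^*=I_A$. Each element of $A$ is the sum of a norm convergent series of multiples of the $k_n$, so it vanishes at $e$.

We define
$$g(x):=\rho(\varphi(x))+p(x),$$
where $\rho(t):=\sqrt{1+t^2}$ in case (a), and $\rho:=I_{\{1\}}$ in case (b).

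An element of $\mathbb R\varphi+A$ has only one representation $s\varphi+a$, since $s$ is its value at $e$. The sum formula therefore gives
$$g^*(s\varphi+a)=\rho^*(s)\quad(s\in\mathbb R,\ a\in A),$$
and $g^*=\infty$ off $\mathbb R\varphi+A$. Evaluation at $e$ also shows that
$$\|(s'\varphi+a')-(s\varphi+a)\|\ge|s'-s|,$$
with equality when $a'=a$. It now follows from (2.1) that
$$L_g^*(s\varphi+a)=L_\rho^*(s). \tag{3.2}$$

In case (a), $\rho^*(s)=-\sqrt{1-s^2}$ on $[-1,1]$, and $\rho^*=\infty$ elsewhere. So $q^*=s\varphi+a$ is nontrivial exactly when $0<|s|<1$, and we then put $t:=s/\sqrt{1-s^2}$. In case (b), $\rho^*(s)=s$, every $q^*=s\varphi+a$ is nontrivial, and we put $t:=1$. In both cases,
$$\partial\rho^*(s)=\{t\},\qquad t\ne0,\qquad L^*(q^*)=|t|.$$

Fix such a $q^*$. For $x\in E$,
$$\Delta(x,q^*)=\big[\rho(\varphi(x))+\rho^*(s)-s\varphi(x)\big]+\big[p(x)-a(x)\big].$$
Both brackets are nonnegative, so
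$$F(q^*)=\{x\in E:\varphi(x)=t,\ a(x)=p(x)\}. \tag{3.3}$$
If $x,x'\in F(q^*)$, then
$$p(x+x')\ge a(x+x')=p(x)+p(x').$$
Thus the nonzero vectors $Tx$ and $Tx'$ are positive multiples of each other. Since $T$ is injective, so are $x$ and $x'$. Since $\varphi(x)=\varphi(x')\ne0$, it follows that $x=x'$.

Consequently, either $F(q^*)=\emptyset$ and $S(q^*)=\infty$, or $F(q^*)=\{x\}$ and, by (3.1),
$$S(q^*)=\|x\|>|\varphi(x)|=L^*(q^*). \tag{3.4}$$
This proves (b) and the first assertion of (a).

In case (a), the nontrivial points form a relatively open dense subset of $\operatorname{dom}g^*=[-1,1]\varphi+A$. The range of $\partial g$ is also dense in this set, which gives the second assertion.

Finally, let $0<\alpha<\beta<\infty$. On the hyperplane $\{\varphi=\alpha\}$, the norm has infimum $\alpha$ and is unbounded. So this hyperplane contains a point $x$ with $\|x\|=\beta$. Take any $q^*\in\partial g(x)$. Then $q^*\in\rho'(\alpha)\varphi+A$, and (3.4) gives $L^*(q^*)=\alpha$ and $S(q^*)=\beta$. □

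In [17], Remark 4.8, Simons asked the following question. Let $h\in\Gamma(E)$, $N>0$ and $\varepsilon>0$, and suppose that $h^*+N\|\cdot\|$ is bounded below. Must there exist $z\in E$ and $z^*\in\partial h(z)$ such that
$$\|z\|\le N+\varepsilon\quad\text{and}\quad-\langle z,z^*\rangle\ge(N-\varepsilon)\|z^*\|\,? \tag{3.5}$$

**Corollary 3.2.** *Let $E$ and $g$ be as in Theorem 3.1(a), let $q^*$ be any nontrivial point, and put $h:=g-q^*$. Choose $N$ and $\varepsilon>0$ so that*
$$L_g^*(q^*)<N-\varepsilon<N+\varepsilon<S_g(q^*).$$
*Then $h^*$ is bounded below, but no $z\in E$ and $z^*\in\partial h(z)$ satisfy (3.5).*

**Proof.** We have $h^*\ge-h(0)$. If $z^*\in\partial h(z)$, then $q^*+z^*\in\partial g(z)$, and so
$$-\langle z,z^*\rangle\le g^*(q^*)-g^*(q^*+z^*)\le L_g^*(q^*)\|z^*\|.$$
The second inequality in (3.5) therefore forces $z^*=0$. But then $\|z\|\ge S_g(q^*)>N+\varepsilon$. □

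The same argument applies to the example in [17], Remark 4.9. What Theorem 3.1 adds is a Lipschitz function for which every nontrivial $q^*$ gives a counterexample.

**Corollary 3.3.** *Let $E$ and $g$ be as in Theorem 3.1(a), and let $q^*$ be any nontrivial point such that $g-q^*$ attains its minimum. Let $\lambda_n\downarrow0$, and let $x_n$ minimize $g-q^*+\lambda_n\|\cdot\|^2$ to within $o(\lambda_n)$. Then*
$$\liminf_{n\to\infty}\operatorname{dist}\big(x_n,\operatorname{argmin}(g-q^*)\big)\ge S(q^*)-L^*(q^*)>0.$$

**Proof.** By Lemma 2.2(c), the infimum of $\Delta(\cdot,q^*)+\lambda_n\|\cdot\|^2$ is at most $\lambda_nL^*(q^*)^2$. Hence $\limsup\|x_n\|\le L^*(q^*)$. On the other hand, every minimizer of $g-q^*$ has norm at least $S(q^*)$. □

## 4. Bounded domains and the Radon–Nikodým property

The conjugates of the functions in Theorem 3.1 have domains with empty interior. We now consider functions with bounded domain, whose conjugates are Lipschitz on all of $E^*$.

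**Notation 4.1.** We abbreviate "Radon–Nikodým property" to "RNP". If $E$ fails the RNP, then every closed hyperplane of $E$ through the origin contains a closed separable subspace that fails it (see [3]).

A *slice* of a weak\* compact convex set $K\subset X^{**}$ is a nonempty set of the form $\{u\in K:f(u)>\alpha\}$, where $f\in X^*$ and $\alpha\in\mathbb R$. We shall use the following results.

- *Choquet's lemma* ([5], Proposition 25.13). The slices containing a given extreme point of $K$ form a base of weak\* neighborhoods of that point in $K$.
- *Collier's theorem* [6]. If $E$ has the RNP, then every continuous, weak\* lower semicontinuous convex function $E^*\to\mathbb R$ is Fréchet differentiable on a dense $G_\delta$ set.
- The theorem of *Schachermayer, Sersouri and Werner* [15], which sharpens one of Bourgain [2]. If a separable Banach space $X$ fails the RNP, then there is a nonempty closed convex set $D\subset B_X$ such that every extreme point of the weak\* closure of $D$ in $X^{**}$ has distance greater than $1/2$ from $X$.

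The next lemma is the main step. We build a tree of nested slices and average it, a technique familiar from [2] and [3]. We then displace the branches along one additional direction, so that a single functional distinguishes all of them.

**Lemma 4.2.** *Suppose that $E$ fails the RNP. Let $\varphi\in E^*$, $v\in E$, $\varphi(v)=1$ and $\varepsilon>0$. Then there exists a nonempty bounded closed convex set $C\subset E$ whose weak\* closure $K$ in $E^{**}$ has the following properties.*

(a) *If $u\in K$, then $1\le\varphi(u)\le2$ and $\|u-\varphi(u)v\|\le\varepsilon$.*

(b) *If $q^*\in E^*$, $u$ maximizes $q^*$ on $K$, and $\operatorname{dist}(u,E)<\varepsilon/4$, then $q^*$ has a maximizer $u'$ on $K$ with $\varphi(u')<\varphi(u)$.*

**Proof.** Choose a closed separable subspace $X\subset\ker\varphi$ that fails the RNP. We identify $X^{**}$ with $X^{\perp\perp}\subset E^{**}$, so that $\varphi$ vanishes on $X^{**}$. Take $D\subset B_X$ as in Notation 4.1, and let $\widetilde D$ be its weak\* closure. Let $(a_j)_{j\ge1}$ be dense in $X$. For $n\ge0$, the set
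$$O_n:=\{u\in X^{**}:\|u-a_j\|>1/2\ \text{ for }1\le j\le n\}$$
is weak\* open and contains every extreme point of $\widetilde D$. For a slice $U$ of $\widetilde D$, write $\overline U$ for its weak\* closure. Write $H(U)$ for the weak\* closed convex hull of the extreme points of $\widetilde D$ that lie in $U$.

We first show that, for every slice $U$ and every $\eta\in(0,1]$,
$$\text{there exists }x\in D\cap U\text{ such that }\operatorname{dist}(x,H(U))\le\eta. \tag{4.1}$$
If $U=\widetilde D$, this follows from the Krein–Milman theorem. Otherwise, write $U=\{u\in\widetilde D:f(u)>\alpha\}$ and put $m:=\sup_Df>\alpha$. Choose $x\in D$ with $f(x)>m-\eta(m-\alpha)/2$. Then $x\in U$. The sets $H(U)$ and $\widetilde D\setminus U$ are convex and weak\* compact, so the Krein–Milman theorem gives
$$x=(1-\lambda)u+\lambda w,\qquad u\in H(U),\quad w\in\widetilde D\setminus U,\quad 0\le\lambda\le1.$$
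Thus $f(x)\le m-\lambda(m-\alpha)$. Hence $\lambda<\eta/2$ and $\|x-u\|\le2\lambda<\eta$, which proves (4.1).

Call $(x,U)$ an *$n$-pair* if $U$ is a slice of $\widetilde D$ and
$$\overline U\subset O_n,\qquad x\in D\cap U,\qquad\operatorname{dist}(x,H(U))\le2^{-n}.$$
For instance, $(x,\widetilde D)$ is a $0$-pair for every $x\in D$.

Given an $n$-pair $(x,U)$, let $P$ be the set of all $x'$ that occur in an $(n+1)$-pair $(x',U')$ with $U'\subset U$. Let $u\in U$ be an extreme point of $\widetilde D$. By Choquet's lemma, every weak\* neighborhood of $u$ contains a slice $U'\subset U$ with $\overline{U'}\subset O_{n+1}$. By (4.1), this slice meets $P$. It follows that $H(U)$ lies in the weak\* closure of $\operatorname{conv}P$.

By the separation theorem, the distance from a point of $X$ to a convex subset of $X$ equals its distance to the weak\* closure of that subset. So $\operatorname{dist}(x,\operatorname{conv}P)\le2^{-n}$. Consequently, there are finitely many $(n+1)$-pairs $(x_i,U_i)$ with $U_i\subset U$, and weights $\lambda_i>0$ with sum $1$, such that
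$$\Big\|x-\sum_i\lambda_ix_i\Big\|\le2\cdot2^{-n}. \tag{4.2}$$

Starting from a $0$-pair and repeating this step, we obtain a finitely branching tree. Each node $s$ of level $n$ carries an $n$-pair $(x_s,U_s)$, and its children carry pairs and weights as in (4.2).

We also attach a nondegenerate compact interval $J_s$ to each node. The root receives $[1,2]$. The children of a node $s$ of level $n$ receive pairwise disjoint subintervals of $J_s$ of length at most $2^{-n-1}$. Thus the intervals on any one level are pairwise disjoint. Choose $t_s\in J_s$, and put
$$c_s:=\varepsilon x_s+t_sv\in E,\qquad M_s:=\varepsilon\overline{U_s}+J_sv\subset E^{**}.$$
The sets $M_s$ are convex and weak\* compact, they decrease along each branch, and $c_s\in M_s$.

Let $s$ have level $n$. For $m\ge n$, let $c_s^m$ be the weighted average of the $c_r$ over the descendants $r$ of $s$ of level $m$. Here the weight of $r$ is the product of the weights along the path from $s$ to $r$. By (4.2),
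$$\|c_s^{m+1}-c_s^m\|\le(2\varepsilon+\|v\|)2^{-m}.$$
So $b_s:=\lim_mc_s^m$ exists and belongs to $E\cap M_s$. Moreover, $b_s$ is exactly the weighted average of the $b_r$ over the children $r$ of $s$.

Let $C$ be the closed convex hull of all the $b_s$, and let $K$ be its weak\* closure. Then $K\subset\varepsilon\widetilde D+[1,2]v$, which gives (a). For each $n$,
$$K=\operatorname{conv}\bigcup_{s\text{ of level }n}(K\cap M_s). \tag{4.3}$$
Indeed, the right side is a convex weak\* compact subset of $K$ that contains every $b_r$.

To prove (b), suppose that $u$ maximizes $q^*$ on $K$ and that no maximizer has a smaller value of $\varphi$. Fix $n$. By (4.3), we can write $u$ as a convex combination $\sum\mu_su_s$ over distinct nodes of level $n$, with $\mu_s>0$ and $u_s\in K\cap M_s$. Each $u_s$ is a maximizer, so $\varphi(u_s)\ge\varphi(u)$, and hence $\varphi(u_s)=\varphi(u)$. But $\varphi(u_s)\in J_s$, and these intervals are disjoint. The sum therefore has just one term, and $u\in M_s$ for some $s$ of level $n$. Thus
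$$w:=\varepsilon^{-1}\big(u-\varphi(u)v\big)\in\overline{U_s}\subset O_n.$$
Since $n$ is arbitrary, $\operatorname{dist}(w,X)\ge1/2$.

For $y\in E$, we have $\operatorname{dist}(y,X)\le\|y-w\|$, because $w\in X^{\perp\perp}$. Hence
$$1/2\le\operatorname{dist}(w,X)\le\|w-y\|+\operatorname{dist}(y,X)\le2\|w-y\|.$$
It follows that $\operatorname{dist}(u,E)=\varepsilon\operatorname{dist}(w,E)\ge\varepsilon/4$. This proves (b). □

**Theorem 4.3.** *Let $E$ be a Banach space, $\varepsilon>0$ and $\psi\in E^*\setminus\{0\}$. The following are equivalent.*

(a) *$E$ fails the RNP.*

(b) *There exist a norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le(1+\varepsilon)\|\cdot\|$ and a nonempty bounded closed convex set $C\subset E$ with the following property. For this norm and $g:=I_C$, every $q^*\in E^*$ is nontrivial and (1.2) fails at every $q^*\in E^*$.*

(c) *There is an equivalent norm on $E$ whose dual norm has no two-sided derivative in the direction $\psi$ at any norm-attaining functional.*

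(d) *There is an equivalent norm on $E$ for which each of the lines $y^*+\mathbb R\psi$ $(y^*\in E^*)$ contains at most countably many norm-attaining functionals.*

**Proof.** ((a)$\Longrightarrow$(b)) Choose $\varphi$ and $v$ with $\|\varphi\|=\|v\|=\varphi(v)=1$, and take $C$ and $K$ from Lemma 4.2. Define
$$|x|:=\max\{\|x\|,(1+\varepsilon)|\varphi(x)|\}.$$
The new dual ball is the convex hull of $B_{E^*}$ and $\pm(1+\varepsilon)\varphi$, so the same formula gives the new bidual norm. For $u\in K$, Lemma 4.2(a) yields $\|u\|\le\varphi(u)+\varepsilon\le(1+\varepsilon)\varphi(u)$. Therefore
$$|u|=(1+\varepsilon)\varphi(u)\qquad(u\in K). \tag{4.4}$$

Since $g^*$ is the support function of $K$, the set $\partial g^*(q^*)$ consists of the maximizers of $q^*$ on $K$. By Lemma 2.2 and (4.4), every $q^*$ is nontrivial.

If $q^*\in\partial g(x)$, then $x$ is a maximizer that lies in $E$. By Lemma 4.2(b) and (4.4), there is a maximizer $u'$ with $|u'|<|x|$. Hence $L^*(q^*)<|x|$, and (1.2) fails.

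((a)$\Longrightarrow$(c)) Apply Lemma 4.2 with $\varphi:=\psi$, with any $v$ such that $\psi(v)=1$, and with $1$ in place of $\varepsilon$. Put
$$C':=\operatorname{conv}(C\cup-C),\qquad K':=\operatorname{conv}(K\cup-K).$$
The closure $B'$ of $C'+\frac15B_E$ is the unit ball of an equivalent norm. It is contained in $K'+\frac15B_{E^{**}}$, and the dual norm is
$$\nu(y^*)=\max_{u\in K'}y^*(u)+\tfrac15\|y^*\|. \tag{4.5}$$

Suppose that $x\in B'$ and $q^*(x)=\nu(q^*)$. Write $x=u+\frac15b$, with $u\in K'$ and $b\in B_{E^{**}}$. Then $u$ maximizes $q^*$ on $K'$, and $\operatorname{dist}(u,E)\le1/5<1/4$.

We claim that $\psi$ is not constant on the set of maximizers of $q^*$ on $K'$. If $u\in K$, this follows from Lemma 4.2(b). If $-u\in K$, we apply that lemma to $-u$ and $-q^*$. Otherwise, $u$ is a proper convex combination of a point of $K$ and a point of $-K$. Both are maximizers, and $\psi$ has opposite signs at them. This proves the claim.

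The convex function $\theta\mapsto\max_{K'}(q^*+\theta\psi)$ therefore has two distinct subgradients at $0$. By (4.5), so does $\theta\mapsto\nu(q^*+\theta\psi)$, which gives (c).

((c)$\Longrightarrow$(d)) A convex function on $\mathbb R$ is differentiable outside a countable set.

((b) or (d)$\Longrightarrow$(a)) Suppose that $E$ has the RNP. Give $E$ any equivalent norm, and let $g\in\Gamma(E)$ have bounded domain. By Collier's theorem, $g^*$ is Fréchet differentiable on a dense $G_\delta$ set $G\subset E^*$.

Let $q^*\in G$, with derivative $u$. Choose $z_n^*\in\partial g(z_n)$ with $z_n^*\to q^*$. Since $z_n\in\partial g^*(z_n^*)$, Fréchet differentiability implies that $z_n\to u$ in norm. So $u\in E$, and $F(q^*)=\partial g^*(q^*)=\{u\}$. By Lemma 2.2, (1.2) holds throughout $G$. This excludes (b).

Taking $g$ to be the indicator function of the unit ball, we see that the norm-attaining functionals contain a dense $G_\delta$ set. Write $E^*$ as the product of a closed hyperplane and $\mathbb R\psi$. By the Kuratowski–Ulam theorem, this $G_\delta$ set meets some line $y^*+\mathbb R\psi$ in a residual subset of that line. Such a subset is uncountable, which excludes (d). □

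**Remark 4.4.** Bourgain and Stegall showed that the support functionals of a nondentable bounded closed convex subset of a separable space form a set of the first category (see [3], Theorem 3.5.5). For the norm in Theorem 4.3(c), the norm-attaining functionals are small in a stronger sense. For each $n$, consider the points at which the two one-sided derivatives of $\nu$ along $\psi$ differ by at least $1/n$. These form a closed set that meets each line parallel to $\psi$ in a finite set. Such sets are nowhere dense, and together they contain all the norm-attaining functionals.

Bachir and Daniilidis [1] proved that $E$ has the RNP if every continuous, weak\* lower semicontinuous convex function on $E^*$ has a Gâteaux derivative belonging to $E$ at some point. By Theorem 4.3(c), it is enough to assume that every equivalent dual norm has a point at which it has a subgradient in $E$ and is differentiable in *one direction fixed in advance*.

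## 5. Failure at every pair off the graph

Let $h\in\Gamma(E)$ and $q^*\notin\partial h(q)$. The number $-D^*$ in [17], Corollary 4.4 and Theorem 4.5 is
$$L^*(q,q^*):=L^*_{h(\cdot+q)}(q^*).$$
For the function $h(\cdot+q)$, formula (1.1) says that $L^*(q,q^*)=\operatorname{dist}(q,F_h(q^*))$.

The next construction combines two devices from the geometry of $c_0$. One is the use of an isomorphic image of the unit ball, as in Edelstein and Thompson [7]. The other is strict convexity that is lost in the bidual, as in Morris [12].

**Theorem 5.1.** *Give $c_0$ its usual norm. There exists $h\in\Gamma(c_0)$ with bounded domain such that, for all $q\in c_0$ and $q^*\in\ell_1$,*
$$q^*\notin\partial h(q)\quad\Longrightarrow\quad L^*(q,q^*)<\operatorname{dist}(q,F_h(q^*)). \tag{5.1}$$
*There is also a continuous positive definite quadratic form $h$ on $c_0$ for which (5.1) holds whenever $L^*(q,q^*)<\infty$.*

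**Proof.** Partition $\mathbb N$ into infinite sets $A_1,A_2,\dots$, and put $m_k:=\min A_k$. For $n\in A_k$, let $n'$ be the next element of $A_k$. Let $(v_k)_{k\ge1}$ be dense in $B_{c_0}$. Define
$$P(y):=\sum_n2^{-n}\big(y(n)-y(n')\big)^2,\qquad Vy:=y+\sum_k4^{-k}y(m_k)v_k.$$
If $P(y)=0$, then $y$ is constant on each $A_k$, and so $y=0$. Thus $P$ is strictly convex on $c_0$. Since $\|V-\mathrm{Id}\|\le1/3$, the operator $V$ is invertible. Put
$$h:=(P+I_B)\circ V^{-1},$$
where $B:=B_{c_0}$ for the first assertion and $B:=c_0$ for the second. In the first case, $L^*(q,q^*)$ is always finite, by Lemma 2.2.

Let $q^*\notin\partial h(q)$ and $L^*(q,q^*)<\infty$. If $F_h(q^*)=\emptyset$, there is nothing to prove. Otherwise, strict convexity gives $F_h(q^*)=\{x\}$, with $x\ne q$. Write
$$y:=V^{-1}x,\qquad d:=x-q,\qquad r:=\|d\|>0.$$
By the sum formula, $V^*q^*=P'(y)+w^*$ for some $w^*\in\partial I_B(y)$.

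For all but finitely many $k$, we have $|y|\le1/2$ and $|d|\le r/4$ on $A_k$. For infinitely many $k$, we have $\|v_k+d/r\|\le1/2$. Fix $k$ with all these properties, and put
$$t:=\min\{1/2,r/4\},\qquad\tau:=4^{-k}t.$$
Let $\chi_j$ be the characteristic function of the first $j\ge1$ elements of $A_k$, and let $n_j$ be the last of these elements. Define
$$x_j:=V(y+t\chi_j)=x+t\chi_j+\tau v_k.$$
Since $y\pm t\chi_j\in B$, we have $w^*(\chi_j)=0$. Therefore
$$\Delta_h(x_j,q^*)=P(y+t\chi_j)-P(y)-\langle t\chi_j,P'(y)\rangle=t^2P(\chi_j)=t^22^{-n_j}\to0.$$

Off $A_k$, the coordinates of $x_j-q$ are those of $(1-\tau/r)d+\tau(v_k+d/r)$, so their absolute values are at most $r-\tau/2$. On $A_k$, their absolute values are at most
$$r/4+t+\tau\le3r/4\le r-\tau/2.$$
Hence $\|x_j-q\|\le r-\tau/2$ for all $j$. Applying Lemma 2.2 to $h(\cdot+q)$, we obtain
$$L^*(q,q^*)\le r-\tau/2<r=\operatorname{dist}(q,F_h(q^*)).$$
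This proves (5.1). □

**Corollary 5.2.** *If $E$ contains an isomorphic copy of $c_0$, then there exist an equivalent norm on $E$ and $g\in\Gamma(E)$ with bounded domain such that $L^*(q^*)<S(q^*)$ for all $q^*\in E^*$.*

**Proof.** Renorm $E$ so that the copy of $c_0$ is isometric. Take the first function $h$ of Theorem 5.1 and a point $q\in c_0\setminus\operatorname{dom}h$. Now apply Lemma 2.3(b) to $h(\cdot+q)$. □

**Remark 5.3.** Despite Theorem 5.1, the function in Theorem 3.1(a) cannot always be replaced by a quadratic form. Suppose that $\dim E^{**}/E<\infty$. Let $g(x)=\frac12\|Tx\|^2$, where $T\ne0$ is a bounded operator with dense range in a Hilbert space. By Lemma 2.3(a), we may suppose that $T$ is injective.

Then $Z:=\ker T^{**}$ meets $E$ only in $0$. So $Z$ is finite dimensional and $\dim Z<\dim E$. By the Krein–Krasnoselskii–Milman lemma ([11], Lemma 2.c.8), there exists $x\in E$ with $\|x\|=\operatorname{dist}(x,Z)=1$.

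Now $g^*(T^*\xi)=\frac12\|\xi\|^2$, and $g^*=\infty$ off the range of $T^*$. For $q^*:=T^*Tx$, it follows that $\partial g^*(q^*)=x+Z$ and $F(q^*)=\{x\}$. Hence $L^*(q^*)=S(q^*)=1$, and (1.1) holds at a nontrivial point.

**Remark 5.4.** We do not know whether the change of norm in Theorem 4.3(b) can be avoided.

Nor do we know exactly which spaces satisfy the conclusion of Corollary 5.2. Containing $c_0$ is sufficient, and the proof of Theorem 4.3 shows that failure of the RNP is necessary. These two conditions coincide for spaces with an unconditional basis. Is there a space without a copy of $c_0$ on which (1.1) fails everywhere for some function with bounded domain?
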